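# On Memory and Rigidity in Convergent Off-Policy Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient temporal-difference (TD) methods prevent off-policy divergence at the cost of a second weight vector and a correction term. Regularized and clipped variants soften the correction, but their guarantees then require conditions on the problem. We ask what convergence on all problems forces. We consider arbitrary nonlinear single-time-scale rules with $d\ge6$ value weights and $m$ auxiliary weights. We assume that, on each fixed problem with a nonsingular TD matrix, the mean ODE has a globally asymptotically stable equilibrium that gives the TD solution, and that this equilibrium is zero when the solution is zero. We prove that $m\ge d$. If $m\le2d-3$, the rule must compute the exact gradient TD direction at some of its states. If $m=d$, it must do so for all small nonzero auxiliary weights. The proof combines the structure of spaces of singular matrices with an obstruction in the third stable homotopy group of spheres. Guided by this result, we construct a Huber algorithm with one stepsize and no projection. It converges almost surely for every nonsingular TD matrix, allows history-dependent traces, and reproduces constant-$\lambda$ TD($\lambda$) exactly on-policy.

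## 1 Introduction

Linear TD learning seeks the solution of a system $A\theta=b$ from sampled transitions. With off-policy data, $A$ can have eigenvalues in the left half-plane, and TD can diverge (Baird, 1995). Gradient TD methods add secondary weights $x$ and move along a sampled version of $A^\top x$ (Sutton et al., 2008, 2009). They converge for every nonsingular $A$, but they are often slower than TD and harder to tune.

Much later work modifies this correction. TD with Regularized Corrections (TDRC) shrinks the secondary weights (Ghiassian et al., 2020). Huber methods clip their predictions (Patterson et al., 2023). Hybrid methods remove the correction on-policy (Maei, 2011; White and White, 2016). Lim and Lee (2023) derive further variants by backstepping. Most recently, Jin, White and Wang (2026) proved that constrained TDRC($\lambda$) converges in two regimes. Weak regularization handles nonsingular $A$ with problem-dependent parameters, and strong regularization handles positive stable $A$. Their Huber algorithm is covered only when $A$ is positive stable, and they ask for an extension to nonsingular $A$.

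These results give sufficient conditions for particular algorithms, and they leave two questions open. First, which parts of gradient TD are necessary? A nonlinear rule of a different design might use less memory or avoid $A^\top$. Second, can one algorithm combine clipping, a single stepsize, the on-policy behavior of TD, and convergence for every nonsingular $A$? We make four contributions toward these questions.

1. **A sharp memory bound.** Every rule in a general nonlinear class needs at least $d$ auxiliary weights to converge on all problems (Theorem 3(i)).

2. **Rigidity of the correction.** With at most $2d-3$ auxiliary weights, some linear combination of the updates must equal $A^\top w$ exactly. With $d$ auxiliary weights, this identity holds for all problems and all small nonzero auxiliary weights (Theorem 3(ii)–(iii)).

3. **Limits of regularization and clipping.** We derive a normal form for the usual two-vector algorithms, which excludes scalar clipping of the gradient direction. We also show that no differentiable rule in our class, whatever its memory, can converge on all problems and match the rate of TD wherever TD converges (Section 4).

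4. **A convergent hybrid Huber algorithm.** We answer the second question affirmatively, with almost sure convergence and no projection (Theorem 9).

The necessity results use only the standard hypothesis of the ODE method, applied to one fixed problem at a time. Theorem 3 assumes no linearity, differentiability, symmetry, or common Lyapunov function. We know of no earlier published memory bound or uniqueness theorem under this hypothesis. On the constructive side, unprojected almost sure convergence with traces is known for GTD($\lambda$) (Liu et al., 2025) and two-time-scale TDC($\lambda$) (Mahadevan et al., 2026). Neither algorithm reduces to TD on-policy. White and White (2016) left the convergence of their hybrid algorithm to future work.

Our proof uses the fact that a mean update is affine in the data distribution, however nonlinear it is in the weights. A degree argument produces states that are equilibria only when $A$ is singular. The theory of spaces of singular matrices (Dieudonné, 1949; Atkinson and Lloyd, 1980) then shows that the rule computes either $Av$ or $A^\top w$ at these states. A homotopy argument shows that products $Av$ alone cannot suffice. It builds on the homotopy of an asymptotically stable vector field to $-\mathrm{id}$ (Krasnosel'skii and Zabreiko, 1984), which also underlies obstructions to feedback stabilization (Coron, 1990; Kvalheim, 2023).

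Section 2 defines the problems and rules. Section 3 presents the main theorem, and Section 4 applies it to regularization and clipping. Section 5 gives the new algorithm, and Section 6 concludes. Proofs appear in the appendices.

## 2 Preliminaries

We first recall the off-policy setting and then define the class of algorithms. Vector norms are Euclidean and matrix norms are spectral.

### 2.1 Off-policy Evaluation and Eligibility Traces

Let $P$ and $P^o$ be the transition matrices of the target and behavior policies on a finite state space. The states $S_n$ follow $P^o$. Given the past and the current transition, the reward $R_{n+1}$ has mean $r(S_n,S_{n+1})$ and bounded variance.

Write $\phi_n=\phi(S_n)\in\mathbb R^d$ for the features, $\gamma_n=\gamma(S_n)\in[0,1]$ for the discount, and $\rho_n=P_{S_nS_{n+1}}/P^o_{S_nS_{n+1}}$ for the importance ratio. Let $\Phi$ be the feature matrix and $\Gamma=\operatorname{diag}(\gamma(s))$. Define

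$$
e_n=\lambda_n\gamma_n\rho_{n-1}e_{n-1}+\phi_n,\qquad \psi_n=\phi_n-\gamma_{n+1}\phi_{n+1},
$$

$$
\hat A_n=\rho_ne_n\psi_n^\top,\qquad \hat b_n=\rho_nR_{n+1}e_n,\qquad \delta_n=R_{n+1}-\psi_n^\top\theta_n .
$$

We use the conditions of Yu (2017) and Jin et al. (2026).

**Assumption 1.** The matrix $I-P\Gamma$ is invertible, $P^o$ is irreducible, and $P_{ss'}=0$ whenever $P^o_{ss'}=0$. The parameter $\lambda_n\in[0,1]$ is either a function of $S_n$ or has the form $\lambda(M_n,e_{n-1})$. In the second case:

- $M_n$ is a finite memory state determined by $(M_{n-1},S_n)$, and $(S_n,M_n)$ has one recurrent class.
- The maps $e\mapsto\lambda(M,e)e$ are nonexpansive in a common norm.
- The vector $\gamma_n\rho_{n-1}\lambda(M_n,e)e$ is bounded over all $e$ and all possible transitions.

Under Assumption 1, the state–trace process has a unique invariant distribution. The averages of any function of $(S_n,M_n,e_n,S_{n+1})$ that is Lipschitz in $e_n$ converge almost surely to its finite stationary mean, from every initial condition (Yu, 2017, Section 2.2).

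Let $A$ and $b$ be the stationary means of $\hat A_n$ and $\hat b_n$. A problem is *regular* if $A$ is nonsingular. Its *TD solution* is then $\theta^*=A^{-1}b$.

### 2.2 Update Rules and Soundness

The necessity results require convergence only on a subclass of these problems. Fix $\gamma\in(0,1)$ and a constant $\lambda\in[0,1)$. An *episodic problem* has a restart state with zero feature vector and zero discount, at which the two policies agree. All other states have discount $\gamma$.

Let the observation $Z_n$ record the features, discounts, ratios, and rewards from the latest restart through the transition $n\to n+1$. It determines $e_n$ and any other trace that resets between episodes. We identify a problem with the stationary law $\mu$ of $Z_n$, and write $\mathcal P$ for the set of these laws.

**Lemma 1.** *The set $\mathcal P$ is convex, and the affine map $\mu\mapsto(A_\mu,b_\mu)$ is onto $\mathbb R^{d\times d}\times\mathbb R^d$.*

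A *rule with $m$ auxiliary weights* is a recursion

$$
u_{n+1}=u_n+\alpha_nf(u_n,Z_n),\qquad u=(\theta,x)\in\mathbb R^d\times\mathbb R^m .
$$

The function $f$ is arbitrary, provided that each mean field $F_\mu(u)=\mathbb E_\mu[f(u,Z)]$ is finite and locally Lipschitz in $u$. Traces are not counted in $m$. Fixed stepsize ratios are absorbed into $f$.

**Definition 2.** A rule is *sound* if, for every regular $\mu\in\mathcal P$, the ODE $\dot u=F_\mu(u)$ has a globally asymptotically stable equilibrium whose $\theta$-component is $A_\mu^{-1}b_\mu$. A point $(\theta_0,0)$ is an *anchor* if it is this equilibrium for every regular problem with TD solution $\theta_0$.

The origin is an anchor if the rule has no mean update at zero when $b=0$. For sound rules with the usual target equilibrium $(\theta^*,0)$, every point $(\theta_0,0)$ is an anchor.

## 3 Memory and Rigidity of Sound Rules

We state the main theorem first and then develop the results that support it.

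### 3.1 Main Result

**Theorem 3 (Memory and rigidity).** *Let $d\ge6$. Consider a sound rule with $m$ auxiliary weights and an anchor $u_0=(\theta_0,0)$. There is $\varrho_0>0$ for which the following statements hold.*

*(i) We have $m\ge d$.*

*(ii) Suppose that $m\le2d-3$. For every $\varrho\in(0,\varrho_0]$ and every finite set $\mathcal F\subset\mathcal P$, there are $x$ with $|x|=\varrho$, a unit vector $w\in\mathbb R^d$, and a matrix $\Lambda\in\mathbb R^{d\times(d+m)}$ such that*

$$
\Lambda F_\mu(\theta_0,x)=A_\mu^\top w\qquad\text{for all }\mu\in\mathcal F. \tag{1}
$$

*(iii) Suppose that $m=d$. There are continuous functions $\Lambda(x)$ and $w(x)$, with $|w(x)|=1$, such that*

$$
\Lambda(x)F_\mu(\theta_0,x)=A_\mu^\top w(x)\qquad\text{for all }\mu\in\mathcal P\text{ and }0<|x|\le\varrho_0. \tag{2}
$$

*On each sphere $|x|=\varrho\le\varrho_0$, every line through the origin of $\mathbb R^d$ is spanned by some $w(x)$.*

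The right-hand side of (2) is $\mathbb E_\mu[\rho_n\psi_ne_n^\top w]$, the mean primary update of gradient TD with secondary weights $w$. A sound rule of minimal memory may therefore reparameterize its secondary weights and mix its coordinates. It must still contain this direction exactly, even for samples with very large features. The bound in (i) is attained by GTD2 and by the algorithm in Section 5.

### 3.2 Reduction to Spaces of Singular Matrices

We first parameterize a family of problems by $(A,b)$. By Lemma 1, some simplex $\Delta\subset\mathcal P$ maps bijectively onto a simplex whose interior contains

$$
\mathcal D=\{(A,b):\|A\|\le1,\ |b|\le|\theta_0|+2\}.
$$

Let $F^\circ_{A,b}$ be the mean field on $\Delta$, extended affinely to all $(A,b)$. Let $L(u)$ be its coefficient of $b$.

The matrix $L(u_0)$ is injective, because $u_0$ is an equilibrium for $(I,\theta_0)$ and for no other $(I,b)\in\mathcal D$. Hence, on a set $W=\{|\theta-\theta_0|\le\varrho_0,\ |x|\le\varrho_0\}$, there is a continuous invertible matrix $\Theta(u)$ with $\Theta(u)L(u)=\binom I0$.

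The first block of $\Theta(u)F^\circ_{A,0}(u)$ equals $-A\theta_0$ at the anchor. We take $\varrho_0$ so small that its norm is at most $|\theta_0|+1$ for $u\in W$ and $\|A\|\le1$. This choice does not depend on $\mathcal F$.

Now fix a nonempty finite set $\mathcal F$, with barycenter $\bar\mu$. For small $\omega>0$, each $(A,b)\in\mathcal D$ is realized by mixing $\bar\mu$, with weight $\omega$, and a relative interior point of $\Delta$. We call this mixture *problem $(A,b)$*. It lies in the relative interior of $\mathcal Q=\operatorname{conv}(\Delta\cup\mathcal F)$, and its mean field is

$$
F_{A,b}=F^\circ_{A,b}+\omega\big(F_{\bar\mu}-F^\circ_{A_{\bar\mu},b_{\bar\mu}}\big).
$$

Write

$$
\Theta(u)F_{A,b}(u)=\begin{pmatrix}b-h_A(u)\\T_A(u)\end{pmatrix},\qquad t_A(x)=T_A(\theta_0,x)=t_0(x)+t'_x[A], \tag{3}
$$

where $t'_x$ is linear in $A$. Take $\omega$ so small that $|h_A(u)|\le|\theta_0|+2$ for $u\in W$ and $\|A\|\le1$.

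For such $u$ and $A$, the equation $T_A(u)=0$ says that $u$ is an equilibrium of problem $(A,h_A(u))$. Soundness and the anchor property therefore give

$$
T_A(u)=0,\ \det A\ne0\quad\Longrightarrow\quad h_A(u)=A\theta,\ \text{ and }x=0\text{ if }\theta=\theta_0. \tag{4}
$$

Define $\mathcal S_x=\{A:t_A(x)=0\}$. This set is either empty or an affine space of codimension at most $m$.

**Lemma 4 (Common null vectors).** *Let $m\le2d-3$ and $0<|x|\le\varrho_0$. If $\mathcal S_x$ contains a matrix of norm less than one, then its matrices have a common right null vector or a common left null vector. The side and the line of this vector are unique.*

### 3.3 A Homotopy Obstruction

Stability constrains the homotopy class of $t_A$.

**Lemma 5 (Homotopy of the mean field).** *Let $A$ range over a compact set of nonsingular matrices of norm at most one. The family of maps*

$$
H_A:\partial W\to\mathbb R^{d+m}\setminus\{0\},\qquad H_A(\theta,x)=\big(A(\theta-\theta_0),\,t_A(x)\big),
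$$

*is homotopic, continuously in $A$, to $u\mapsto\Theta_0(u-u_0)$. The invertible matrix $\Theta_0$ does not depend on the compact set.*

Thus $t_A$ must cancel the topological contribution of $A$. At the level of degree, either $A$ or $A^\top$ could do so, since their determinants agree. On families of rotations they behave differently: $A^\top=A^{-1}$ cancels $A$, while a second copy of $A$ doubles it. The next proposition extends this distinction to nonlinear rules.

**Proposition 6 (A left null vector is necessary).** *Let $6\le d\le m\le2d-3$. Every sphere $|x|=\varrho\le\varrho_0$ contains a point at which $t_0(x)=0$ and $\mathcal S_x$ has a common left null vector.*

These results and Theorem 3 are proved in Appendix A.

## 4 The Role of Regularization and Clipping

### 4.1 A Normal Form for Two-Vector Algorithms

Let $\lambda=0$ and $m=d$. Put $p_n=\phi_n^\top x_n$ and $q_n=\psi_n^\top x_n$. Consider rules in which the update directions of $\theta$ ($i=1$) and $x$ ($i=2$) are

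$$
\rho_n\big[c_i\delta_n\phi_n+f_i(p_n,q_n)\phi_n+g_i(p_n,q_n)\psi_n\big]+k_ix_n. \tag{5}
$$

Here $c_i$ and $k_i$ are scalars, and $f_i$ and $g_i$ are Lipschitz functions vanishing at zero. This class contains the mean fields of GTD, GTD2, single-time-scale TDC, TDRC, and their Huber variants.

**Corollary 7 (Normal form).** *Let $d\ge6$. If (5) is sound, there is $\kappa\ne0$ such that $y=c_2\theta-c_1x$ satisfies, on every sample,*

$$
y_{n+1}=y_n+\alpha_n\kappa\rho_n\psi_n\phi_n^\top x_n. \tag{6}
$$

*If $f_i$ and $g_i$ are linear, soundness also requires $c_2\ne0$. Rescale $x$ so that $c_2=1$, and define*

$$
\beta=-k_2,\qquad Q(p,q)=c_1pq-pf_2(p,q)-qg_2(p,q).
$$

*Then soundness requires $\kappa>0$, $\beta\ge0$, and $Q\ge0$. Conversely, these conditions and (6) imply soundness if $\beta>0$, or if $Q(p,q)>0$ whenever $p\ne0$.*

Up to a boundary case, this classifies the sound linear rules of the form (5). They are the damped saddle-point methods (Liu et al., 2015), written in coordinates that mix $y$ and $x$.

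For TDRC with stepsize ratio $\eta$ and regularization $\beta$, the mean direction of $y$ is $\eta(A^\top x+\beta x)$. Thus (6) fails for every $\beta>0$. At $\beta=0$, the form $Q=\eta p^2+pq$ is indefinite. Clipping $p_n$ also violates (6), in both the TDC and GTD2 forms.

TDRC($\lambda$)-Huber has a more direct obstruction as well. Its mean correction is bounded. If $A$ has an eigenvalue with negative real part, its primary ODE is therefore an unstable linear system with bounded forcing. No choice of parameters makes that ODE globally stable.

### 4.2 The Cost of Soundness

One might hope to keep the rate of TD whenever TD converges. The next result rules this out for every amount of memory.

**Proposition 8 (Quadratic slowdown).** *Consider a sound rule with the origin as an anchor and with mean fields differentiable there. Let $\mu_s$, $s\in[-1,1]$, be a segment of problems with $A=\operatorname{diag}(s,1,\ldots,1)$ and $b=0$. There is $K$ such that, for all small $s$, the Jacobian at the origin has an eigenvalue with real part at least $-Ks^2$.*

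For $s>0$, the mean TD dynamics on these problems decay at rate $s$. Proofs for this section are in Appendix B.

## 5 A Sound Hybrid Algorithm and Its Huber Extension

Theorem 3 permits a nonlinear choice of $w(x)$, so the secondary *vector* can be clipped before any inner product is taken. Proposition 8 also leaves room for exact agreement with TD on-policy. We use both observations.

Choose any $\lambda^o\in[0,1]$ and $\tau\in(0,\infty]$. Let $\operatorname{clip}_\tau$ be the Euclidean projection onto the ball of radius $\tau$. Define

$$
e^o_n=\lambda^o\gamma_ne^o_{n-1}+\phi_n,\qquad z_n=\rho_ne_n-e^o_n,\qquad w_n=\operatorname{clip}_\tau(x_n).
$$

The updates, which cost $O(d)$ per step, are

$$
\begin{aligned}
\theta_{n+1}&=\theta_n+\alpha_n\big[\rho_n\delta_ne_n+(\psi_n^\top x_n)z_n+(z_n^\top w_n)\psi_n\big],\\
x_{n+1}&=x_n+\alpha_n\big[\rho_n\delta_ne_n+(\psi_n^\top x_n)z_n-(w_n^\top e_n^o)\psi_n\big].
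\end{aligned} \tag{7}
$$

**Theorem 9 (Convergence for every nonsingular TD matrix).** *Suppose that Assumption 1 holds and $A$ is nonsingular. Let the stepsizes be positive and nonincreasing, with $\sum_n\alpha_n=\infty$ and $\sup_nn\alpha_n<\infty$.*

*(i) The point $(\theta^*,0)$ is globally asymptotically stable for the mean ODE of (7).*

*(ii) From every initial condition, $(\theta_n,x_n)\to(\theta^*,0)$ almost surely.*

*(iii) If $P=P^o$, $\lambda_n\equiv\lambda^o$, and $e_0=e_0^o$, then $\theta_n$ equals the TD($\lambda^o$) iterate for every $n$.*

*(iv) The estimate $y_n=\theta_n-x_n$, which also converges to $\theta^*$, satisfies $|y_{n+1}-y_n|\le\alpha_n\tau\|\hat A_n\|$, whatever the rewards and TD errors.*

The proof is in Appendix C. When $\tau=\infty$, (7) is HTD($\lambda$) of White and White (2016) with equal stepsizes and the term $(\psi_n^\top x_n)z_n$ added to both updates. This term makes the damping in the coordinates $(y,x)$ independent of the target policy. The change of coordinates is in the spirit of Lim and Lee (2023). Chen et al. (2026) also use the behavior policy's TD matrix to damp a saddle-point method.

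## 6 Conclusions

We showed that a sound rule with an anchor needs a second weight vector. With at most $2d-3$ auxiliary weights, it also needs the exact gradient TD direction. Within these constraints, one algorithm can combine clipping, a single stepsize, exact on-policy TD updates, and almost sure convergence for every nonsingular TD matrix.

Theorem 3 does not cover methods that change the TD solution, such as Emphatic TD (Sutton et al., 2016), or that multiply samples from different episodes (Yao, 2023). It also does not cover time-varying gains or convergence from only almost every initial condition. We have not determined whether rigidity persists for $m\ge2d-2$ or without an anchor.

## Appendix A. Proofs for Memory and Rigidity

### A.1 Proof of Lemma 1

Join two episodic problems at their restart states. At each restart, enter problem $i$ with probability $p_i$ under both policies. By the renewal–reward formula, the stationary law of $Z_n$ is the mixture of the two laws with weights proportional to $p_i\ell_i$, where $\ell_i$ is the mean episode length. Varying $p_i$ gives every mixture.

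Next consider a problem with a restart state and two further states, having features $\phi$ and $\phi'$. The restart state leads to state 1, and state 2 leads to the restart state. At state 1, the target moves to state 2 with reward $r$. The behavior makes this move with probability $\epsilon$ and otherwise stays at state 1. All other rewards are zero.

States 1 and 2 have stationary probabilities $1/(1+2\epsilon)$ and $\epsilon/(1+2\epsilon)$. Their traces are $\phi$ and $\lambda\gamma\phi/\epsilon+\phi'$. Hence, as $\epsilon\to0$,

$$
A\to\phi\big(\phi-\gamma(1-\lambda)\phi'\big)^\top,\qquad b\to r\phi .
$$

The closure of the image therefore contains every pair $(\phi\psi^\top,r\phi)$. The convex hull of these pairs is the whole space. A dense convex subset of a finite-dimensional space is the whole space, so the map is onto. ∎

For $\lambda=0$, this construction also gives, for every function $\chi$,

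$$
\mathbb E[\rho_n\chi(\phi_n,\psi_n,R_{n+1})]\to\chi(\phi,\psi,r),\qquad\psi=\phi-\gamma\phi'. \tag{8}
$$

### A.2 Proof of Lemma 4

We use the following case of the theorem of Atkinson and Lloyd (1980).

> A linear space of singular real $d\times d$ matrices with codimension at most $2d-3$ has a common right null vector or a common left null vector.

The same holds for an affine space of singular matrices. Its linear span is the closure of the set of its scalar multiples, and so consists of singular matrices.

By (4), the determinant vanishes on a nonempty relatively open subset of $\mathcal S_x$. It therefore vanishes on all of $\mathcal S_x$, and the theorem applies. Two independent null vectors on one side would force codimension at least $2d$. One on each side would force codimension at least $2d-1$. This proves uniqueness, for any space of codimension at most $2d-3$. ∎

### A.3 Proof of Lemma 5

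Let $\varphi^A_\sigma$ be the flow of $F_{A,A\theta_0}$. Its globally asymptotically stable equilibrium is $u_0$.

We first find a time $T$ with $\varphi^A_T(W)\subset\operatorname{int}W$ for all $A$ in the compact set. For a given $A$, choose a closed ball $V$ about $u_0$ whose forward orbit stays in $\operatorname{int}W$. Choose $T_A$ with $\varphi^A_{T_A}(W)\subset\operatorname{int}V$. For nearby matrices, this inclusion persists, as does $\varphi_\sigma(V)\subset\operatorname{int}W$ for $\sigma\le T_A$. Iterating gives $\varphi_\sigma(W)\subset\operatorname{int}W$ for all $\sigma\ge T_A$. Compactness then supplies a common $T$.

The maps $(\varphi^A_\sigma(u)-u)/\sigma$, for $0<\sigma\le T$, do not vanish on $\partial W$, because there are no periodic orbits. They tend to $F_{A,A\theta_0}(u)$ as $\sigma\to0$. Since $W$ is convex, we can next move $\varphi^A_T(u)$ to $u_0$ along a segment without creating a zero. Thus the family $F_{A,A\theta_0}$ is homotopic to $u_0-u$. Deforming $\Theta(u)$ to $\Theta(u_0)$ shows that

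$$
\big(A\theta_0-h_A(u),\,T_A(u)\big)\quad\text{is homotopic to}\quad-\Theta(u_0)(u-u_0).
$$

On the left, replace $h_A(u)$ by $A\theta$ along a segment. By (4), the two agree wherever $T_A(u)=0$, so no zero appears. Then move the first argument of $T_A(\theta,x)$ to $\theta_0$. No zero appears here either, because the first block vanishes only when $\theta=\theta_0$. Changing the sign of the first block completes the proof. ∎

Taking degrees excludes $m=0$. For $m\ge1$, it shows that the local degree of $t_A$ at zero is a fixed sign times $\operatorname{sgn}\det A$. After changing the sign of the last row of $\Theta$ if necessary,

$$
\deg t_A=\operatorname{sgn}\det A. \tag{9}
$$

Every singular matrix is a limit of matrices with determinants of either sign. Since degree is stable under perturbation, we obtain

$$
\det A=0,\ \|A\|<1\quad\Longrightarrow\quad t_A\text{ has a zero on every sphere }|x|=\varrho\le\varrho_0. \tag{10}
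$$

### A.4 Proof of Proposition 6

We use four standard facts (Toda, 1962; Madsen and Milgram, 1979; Davis and Kirk, 2001). Let $SG_n$ be the space of degree-one maps $S^{n-1}\to\mathbb R^n\setminus\{0\}$. Identify the stable homotopy group $\pi_j^s$ with the bordism group of stably framed closed $j$-manifolds. Write $\equiv$ for equality modulo elements whose order is a power of two.

- **(T1)** For $n\ge6$, suspension identifies the groups $\pi_3(SG_n)$ with $\mathbb Z/24$. Free and based homotopy classes agree, and taking joins of families adds their classes. Left multiplication by unit quaternions on $\mathbb R^4$, extended by the identity, represents a generator $\nu$.

- **(T2)** Let $g:D^k\times S^{m-1}\to\mathbb R^m$ have no zeros over $\partial D^k$. After a transverse approximation, its zero set defines a class $o_k(g)\in\pi^s_{k-1}$. This class is a homotopy invariant and is determined by $g$ near its zeros. The integer $o_1$ is the difference of the two boundary degrees. For $m\ge6$, the class $o_4$ is the Hopf construction of the boundary family and gives an isomorphism $\pi_3(SG_m)\to\pi_3^s$.

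- **(T3)** A double cover $\tilde N$ of a closed stably framed manifold $N$ satisfies $[\tilde N]\equiv2[N]$. This holds because the reduced framed bordism groups of $\mathbb{RP}^\infty$ are finite 2-groups.

- **(T4)** The bordism group of stably framed $(d-1)$-manifolds mapping to $S^{d-1}$ is $\mathbb Z\oplus\pi^s_{d-1}$. The first coordinate is the degree, and the second summand is represented by constant maps.

Let $S=\{|x|=\varrho\}$ and $Z=\{x\in S:t_0(x)=0\}$. The set $Z$ is compact, and it is nonempty by (10). For $x\in Z$ we have $\mathcal S_x=\ker t'_x$. Suppose that the proposition fails. By Lemma 4, each of these spaces then has a common unit right null vector $v(x)$, unique up to sign.

**Step 1: Continuity of the null vector.** Let $x_n\to x\in Z$, where each $\mathcal S_{x_n}$ contains a matrix of norm less than one. Pass to a subsequence along which their unit null vectors lie on the same side and converge to $v'$. We may also assume that $\ker t'_{x_n}$ converges in a Grassmannian to a space $\mathcal N$ of codimension at most $m$.

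The space $\ker t'_{x_n}$ is the direction space of $\mathcal S_{x_n}$, so $v'$ is a common null vector of $\mathcal N$. Since $\mathcal N\subset\ker t'_x$, so is $v(x)$. Uniqueness shows that $v'$ is a right null vector and that $v'=\pm v(x)$.

It follows that the line of $v(x)$ is continuous on $Z$. It also follows that every limit of matrices $M_n\in\operatorname{span}\mathcal S_{x_n}$ annihilates $v(x)$.

Extend the line of $v$ continuously to a neighborhood $O$ of $Z$ in $S$. By the last conclusion and compactness, we can shrink $O$ so that

$$
t_{\epsilon M}(x)\ne0\quad\text{whenever }x\in O,\ \ 0<\epsilon\le\tfrac12,\ \ \|M\|\le1,\ \ |Mv(x)|=1. \tag{11}
$$

Define $X(x):\mathbb R^d\to\mathbb R^m$ by $X(x)a=t'_x[a\,v(x)^\top]$. The pair $(v,X)$ is defined up to a common sign. On $Z$, the map $X$ is injective, since $av^\top\in\mathcal S_x$ implies $a=0$. Shrink $O$ so that $X$ is injective on $O$ and

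$$
|t_0(x)|\le\tfrac12\min_{|a|=1}|X(x)a|.
$$

If $t_0(x)=-X(x)a$, then $|a|\le\frac12$, and (11) forces $a=0$. Hence

$$
x\in O,\quad t_0(x)\in\operatorname{range}X(x)\quad\Longrightarrow\quad x\in Z. \tag{12}
$$

**Step 2: Reduction to a product $Av$.** Choose a continuous cutoff $\chi:S\to[0,1]$ that is supported in $O$ and equals one near $Z$. For small $\epsilon>0$, set

$$
g_A(x)=t_0(x)+\epsilon\chi(x)X(x)Av(x).
$$

This expression does not depend on the sign of $v$.

For orthogonal $A$, the segment from $t_{\epsilon A}(x)$ to $g_A(x)$ consists of the points $t_{\epsilon M}(x)$ with $M=A[(1-\sigma)I+\sigma\chi vv^\top]$, $0\le\sigma\le1$. Where $\chi=1$, these points are nonzero by (11). Elsewhere, $|t_0|$ is bounded below, so they are nonzero for small $\epsilon$. Thus $g_A$ and $t_{\epsilon A}$ are homotopic families over the orthogonal matrices.

For an arbitrary matrix $A$, (12) shows that the zero set of $g_A$ is $\{x\in Z:Av(x)=0\}$.

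**Step 3: Comparison with a linear family.** Define

$$
A_1(p)=p\oplus I_{d-1}\quad(p\in D^1),\qquad A_4(p)=p\oplus I_{d-4}\quad(p\in D^4),
$$

where $p\in D^4$ acts by left quaternion multiplication. Both families are orthogonal on the boundary and fix the last coordinate vector. Let $o_k(g)$ be the class of $(p,x)\mapsto g_{A_k(p)}(x)$, for $k=1,4$.

Let $s(x)$ be the component of $t_0(x)$ orthogonal to the range of $X(x)$. By (12), $s$ vanishes exactly on $Z$. Near $Z$, deforming $t_0$ linearly to $s$ leaves the zero set of $g$ unchanged. We may therefore compute $o_k(g)$ from

$$
s(x)+\epsilon X(x)A_k(p)v(x). \tag{13}
$$

Approximate these data smoothly, with $s$ a section of $(\operatorname{range}X)^\perp$ transverse to zero. This bundle has rank $m-d$, so the zero set of $s$ is a closed $(d-1)$-manifold $N$ near $Z$. We can also make the line map $N\to\mathbb{RP}^{d-1}$ given by $v$ transverse to $\mathbb{RP}^{k-1}$. Then (13) is transverse to zero.

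Let $\tilde N$ be the double cover of $N$ on which a sign of $v$ is chosen. The derivative of $s$ identifies the normal bundle of $N$ in $S$ with $(\operatorname{range}X)^\perp$. On $\tilde N$, the map $X$ trivializes the complementary bundle. These identifications give $\tilde N$ a stable framing that does not depend on $k$.

With this framing, the double cover of the framed zero set of (13) is the framed zero set of

$$
D^k\times\tilde N\to\mathbb R^d,\qquad(p,\tilde x)\mapsto A_k(p)v(\tilde x).
$$

Its class is an additive function of the bordism class of $v:\tilde N\to S^{d-1}$. It vanishes on the second summand in (T4), because a constant map can be placed at the last coordinate vector, where there are no zeros. It therefore equals $n_gC_k$, where $n_g=\deg v$ and $C_k\in\pi^s_{k-1}$ does not depend on $g$. By (T3),

$$
2o_1(g)=n_gC_1,\qquad2o_4(g)\equiv n_gC_4. \tag{14}
$$

Now consider the linear family $r_A(x',x'')=(Ax',x'')$ on $S\subset\mathbb R^d\times\mathbb R^{m-d}$. Near its zeros it also has the form (13), with $s=(0,x'')$ and $v=x'/|x'|$. Hence (14) holds for $r$, with the same $C_k$ and some integer $n_r$.

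By (9) and Step 2, both $g_A$ and $r_A$ have degree $\det A$ for orthogonal $A$. Thus $o_1(g)=o_1(r)\ne0$, which gives $n_g=n_r$. It follows that $o_4(g)\equiv o_4(r)$. By (T1) and (T2), the family $p\mapsto t_{\epsilon A_4(p)}|_S$, $p\in S^3$, has class $\equiv\nu$.

**Step 4: The contradiction.** For nonsingular $A$ of norm at most one, $t_A$ vanishes only at zero. It can therefore be deformed radially to the cone on $t_A|_S$. Hence the family $H_{\epsilon A_4(p)}$, $p\in S^3$, is homotopic to the join of $A_4(p)$ and $t_{\epsilon A_4(p)}|_S$.

By Step 3 and (T1), its class is $\equiv2\nu$. Since $2\nu$ has order 12, this class is nonzero. By Lemma 5, however, the family is homotopic to a constant family, so its class is zero. ∎

### A.5 Proof of Theorem 3

**(i)** Suppose that $m<d$. By (10), there is $x\ne0$ with $0\in\mathcal S_x$. Lemma 4 gives a common null vector, which forces $\operatorname{codim}\mathcal S_x\ge d$. This contradicts $\operatorname{codim}\mathcal S_x\le m$.

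**(ii)** Take $x$ and a unit left null vector $w$ from Proposition 6, and put $u=(\theta_0,x)$. Let $\mathcal M$ be the zero set of $\mu\mapsto F_\mu(u)$ in the affine hull of $\mathcal Q$. It contains problem $(0,h_0(u))$, which is a relative interior point of $\mathcal Q$.

All nearby points of $\mathcal M$ are therefore problems in $\mathcal P$. None is regular, because a regular problem with equilibrium $u$ would have TD solution $\theta_0$ and hence $x=0$. It follows that $\{A_\mu:\mu\in\mathcal M\}$ is an affine space of singular matrices. This space contains $\mathcal S_x$. By Section A.2, it has a common null vector, and uniqueness identifies that vector with $w$.

Thus the affine map $\mu\mapsto A_\mu^\top w$ vanishes on the nonempty zero set of the affine map $\mu\mapsto F_\mu(u)$. The first map is therefore a linear function of the second, which is (1).

**(iii)** Let $m=d$ and $Z^*=\{x:0<|x|\le\varrho_0,\ t_0(x)=0\}$. This set is nonempty and closed in the punctured ball.

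It is also open. At a point of $Z^*$, Lemma 4 shows that $t'_x$ is onto. For nearby $x'$, the space $\mathcal S_{x'}$ therefore contains a small matrix and has codimension $d$. By Lemma 4 and a dimension count, it equals $\{A:Av=0\}$ or $\{A:A^\top w=0\}$. In either case it contains zero, so $x'\in Z^*$.

Thus $Z^*$ is the whole punctured ball, and $\mathcal S_x=\ker t'_x$ varies continuously there. The right-null and left-null spaces form disjoint compact subsets of the Grassmannian. By connectedness and Proposition 6, every $\mathcal S_x$ is of the left type. The punctured ball is simply connected, so a continuous unit vector $w(x)$ can be chosen.

The argument for (ii) now gives (1) at every $x$. The linear part of $(A,b)\mapsto F_{A,b}(\theta_0,x)$ is onto $\mathbb R^{2d}$ and does not depend on $\mathcal F$. It determines the line of $w(x)$ and, once $w$ is chosen, determines $\Lambda(x)$ uniquely and continuously. Since $\mathcal F$ was arbitrary, (2) holds on all of $\mathcal P$.

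Finally, apply (10) to a small matrix of rank $d-1$ with any prescribed left null line. At the resulting zero $x$, the vector $w(x)$ spans that line. ∎

## Appendix B. Proofs for Regularization and Clipping

### B.1 Proof of Corollary 7

The origin is an anchor, and $(c_1,c_2)\ne0$ because a sound rule must use the rewards. Fix a small $x\ne0$. By (8), identity (2) holds for every individual sample $(\phi,\psi,r)$.

Write $\Lambda=(\Lambda_1,\Lambda_2)$. Varying $r$ gives $c_1\Lambda_1+c_2\Lambda_2=0$. Since $\Lambda$ has rank $d$, it is an invertible matrix times $(c_2I,-c_1I)$. Put $f=c_2f_1-c_1f_2$, and define $g$ and $k$ in the same way. For some invertible matrix $Y$,

$$
f(p,q)\phi+g(p,q)\psi+kx=(\phi^\top w)Y\psi\qquad\text{for all }\phi,\psi .
$$

Taking $\phi=\psi=0$ gives $k=0$. Taking $\phi$ and $\psi$ orthogonal to $x$ shows that $w$ is parallel to $x$. After rescaling $Y$, the right-hand side is $pY\psi$.

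Adding to $\phi$ a vector orthogonal to $x$ now gives $f=0$. Thus $g(p,q)\psi=pY\psi$, so every nonzero vector is an eigenvector of $Y$. Hence $Y=\kappa I$ and $g=\kappa p$, which proves (6).

Suppose next that the rule is linear. If $c_2=0$, then $\dot x=-(\kappa/c_1)A^\top x$, which is unstable for one of $A=\pm I$. With $c_2=1$, the mean ODE has the form

$$
\dot y=\kappa A^\top x,\qquad\dot x=b-Ay-Mx,\qquad x^\top Mx=\beta|x|^2+\mathbb E[\rho_nQ(p_n,q_n)].
$$

Fix $p,q\ne0$. Mix equally the limiting problems (8) in which $\phi$ and $\psi$ are $\sqrt d\,p$ and $\sqrt d\,q$ times the same coordinate vector. The characteristic polynomial of the limiting system is

$$
\big(\sigma^2+(\beta+Q(p,q))\sigma+\kappa p^2q^2\big)^d .
$$

Its roots are limits of roots in the left half-plane. Hence $\kappa\ge0$ and $\beta+Q(p,q)\ge0$. Since $\kappa\ne0$, scaling $(p,q)$ gives the stated necessary conditions.

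Conversely, the sufficient conditions give $x^\top Mx>0$ for $x\ne0$ on every regular problem. The function $|y-\theta^*|^2/\kappa+|x|^2$ has derivative $-2x^\top Mx$. A trajectory with $x\equiv0$ has $Ay=b$, so LaSalle's principle proves soundness. ∎

### B.2 Proof of Proposition 8

Let $G_s$ be the Jacobian, which is affine in $s$. We first show that $G_0$ is singular. Otherwise the origin is an isolated zero of $F_{\mu_0}$ with nonzero degree, so every sufficiently close field has a zero in the unit ball.

Choose $\mu'$ with the same matrix as $\mu_0$ and with $b$ equal to the first coordinate vector. As $\epsilon\to0$, the field of $(1-\epsilon)\mu_{\epsilon^2}+\epsilon\mu'$ tends to $F_{\mu_0}$ uniformly on the unit ball. This problem is regular, and its TD solution has norm $1/(\epsilon(1-\epsilon))$. A zero in the unit ball therefore contradicts soundness.

Consider the eigenvalues of $G_s$ that tend to zero with $s$. Their sum is a real analytic function of $s$, being the trace of $G_s$ times the corresponding spectral projection. For $s\ne0$, stability makes each real part nonpositive. The sum thus has a local maximum of zero at $s=0$, so it is $O(s^2)$. Each real part lies between this sum and zero. ∎

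## Appendix C. Proof of Theorem 9

Under the conditions of (iii), $z_n=0$ for all $n$, which proves that statement. For the others, let $\hat B_n=e_n^o\psi_n^\top$ and $\hat g_n=\hat b_n-\hat A_n\theta^*$. Shift coordinates so that $y_n=\theta_n-x_n-\theta^*$. Then (7) becomes

$$
\begin{aligned}
y_{n+1}&=y_n+\alpha_n\hat A_n^\top w_n,\\
x_{n+1}&=x_n+\alpha_n\big[\hat g_n-\hat A_ny_n-\hat B_nx_n-\hat B_n^\top w_n\big].
\end{aligned} \tag{15}
$$

The first line gives the bound in (iv).

### C.1 Stability of the Mean ODE

Let $\Xi$ be the diagonal matrix of the behavior's stationary distribution, and let $J=P^o\Gamma$. Some discount is less than one and $P^o$ is irreducible, so $J$ has spectral radius less than one. The stationary mean of $\hat B_n$ is

$$
B=\Phi^\top\Xi(I-\lambda^oJ)^{-1}(I-J)\Phi .
$$

The map $J$ is nonexpansive in the $\Xi$-norm, so $\langle a,(I-J)a\rangle_\Xi\ge\frac12\|(I-J)a\|_\Xi^2$. Taking $a=(I-\lambda^oJ)^{-1}\Phi x$ gives

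$$
x^\top Bx=\lambda^o\|(I-J)a\|_\Xi^2+(1-\lambda^o)\langle a,(I-J)a\rangle_\Xi\ge\tfrac12\|(I-J)a\|_\Xi^2 .
$$

Since $A$ is nonsingular, $\Phi$ has full column rank. Hence $x^\top Bx>0$ for $x\ne0$.

With $w=\operatorname{clip}_\tau(x)$, the mean ODE is

$$
\dot y=A^\top w,\qquad\dot x=-Ay-Bx-B^\top w. \tag{16}
$$

Let $V=\frac12|y|^2+\int_0^{|x|}\min(\sigma,\tau)\,d\sigma$. This function is positive definite and radially unbounded, and $\nabla_xV=w$. Therefore

$$
\dot V=-w^\top Bx-w^\top Bw .
$$

This is negative for $x\ne0$, because $w$ is a positive multiple of $x$. A trajectory with $x\equiv0$ has $Ay=0$. LaSalle's principle proves (i).

### C.2 Averaging

We first control the reward noise $N_{n+1}=\rho_n(R_{n+1}-r(S_n,S_{n+1}))$. Consider the matrix with entries $P^o_{ss'}(\rho(s,s')\gamma(s'))^p$, where $\rho(s,s')=P_{ss'}/P^o_{ss'}$. At $p=1$ it equals $P\Gamma$, so its spectral radius is less than one for some $p\in(1,2]$.

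For this $p$, the $L^p$ norms of products of consecutive factors $\gamma_{i+1}\rho_i$ decay geometrically. Minkowski's inequality gives $\sup_n\mathbb E|e_n|^p<\infty$.

Martingale differences bounded in $L^p$ have averages tending to zero almost surely (Hall and Heyde, 1980, Theorem 2.18). Apply this to $e_nN_{n+1}$ and to the conditionally centered variables $|e_n||N_{n+1}|$. Apply also the strong law of Section 2.1, to the original trace and to the on-policy trace $e^o_n$. Almost surely, the following two statements hold.

- The averages of $\hat A_n-A$, $\hat B_n-B$, and $\hat g_n$ tend to zero.
- There is a sequence $\ell_n\ge\|\hat A_n\|+\|\hat B_n\|+|\hat g_n|$ whose averages converge.

Fix such a sample path and a number $T>0$. Divide time into windows $I_j=[n_j,n_{j+1})$, ending each as soon as its stepsizes sum to at least $T$. Below, $K$ and $c$ denote positive constants that do not depend on $j$, and $o(1)$ refers to $j\to\infty$.

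Suppose that $\sum_{i<n}D_i=o(n)$. For $n\in I_j$, summation by parts and monotonicity of the stepsizes give

$$
\Big\|\sum_{i=n_j}^n\alpha_iD_i\Big\|\le o(1)\Big[(n+1)\alpha_n+2n_j\alpha_{n_j}+\sum_{i\in I_j}\alpha_i\Big]=o(1).
$$

In particular, $\sum_{I_j}\alpha_i\ell_i\le K$. A second summation by parts gives, for any vectors $a_i$,

$$
\max_{n\in I_j}\Big|\sum_{i=n_j}^n\alpha_iD_ia_i\Big|\le o(1)\Big(|a_{n_j}|+\sum_{i\in I_j}|a_{i+1}-a_i|\Big). \tag{17}
$$

Put $s_j=1+|x_{n_j}|+|y_{n_j}|$. By Gronwall's inequality, the total variation of $(y_n,x_n)$ on $I_j$ is at most $Ks_j$. The same holds for $w_n$, because clipping is nonexpansive. Using (17) and Gronwall's inequality again, we obtain the following tracking property.

> On $I_j$, the iterates stay within $o(1)s_j$ of the solution of (16) started at $(y_{n_j},x_{n_j})$.

### C.3 Boundedness and Convergence

If $\tau=\infty$, the ODE is linear. Choose $T$ so that its time-$T$ flow has norm at most $1/2$. The tracking property then gives $(y_n,x_n)\to0$.

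Now let $\tau<\infty$ and take $T=1$. By (15), the total variation of $y_n$ on each window is at most $K$. Define

$$
\zeta_n=x_n+B^{-1}Ay_n,\qquad Y_j=|y_{n_j}|,\qquad E_j=|\zeta_{n_j}| .
$$

In the recursion for $\zeta_n$, the terms containing $w_n$ contribute at most $K$ per window. Applying (17) to the other terms gives

$$
\Big|\zeta_n-\zeta_{n_j}+\sum_{i=n_j}^{n-1}\alpha_iB\zeta_i\Big|\le K+o(1)s_j,\qquad n_j\le n\le n_{j+1}.
$$

For small $\alpha$ we have $\|I-\alpha B\|\le1-c\alpha$. Also, $s_j\le K(1+E_j+Y_j)$. Gronwall's inequality therefore yields a constant $\vartheta<1$ such that, for large $j$,

$$
E_{j+1}\le\vartheta E_j+K+o(1)Y_j .
$$

Since $Y_i\le Y_j+K(j-i)$ for $i\le j$, iteration gives $E_j\le K+o(1)Y_j$. Consequently, throughout $I_j$,

$$
|x_n-\bar x_j|\le K+o(1)Y_j,\qquad\bar x_j=-B^{-1}Ay_{n_j},\qquad|\bar x_j|\ge cY_j .
$$

Suppose that $Y_j\ge R$, with $R$ and $j$ large, and put $\bar w_j=\tau\bar x_j/|\bar x_j|$. Then $|w_n-\bar w_j|\le K/R+o(1)$ on $I_j$. Hence

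$$
\big|y_{n_{j+1}}-y_{n_j}-A^\top\bar w_j\big|\le K/R+o(1).
$$

Moreover, $y_{n_j}^\top A^\top\bar w_j=-\tau\,\bar x_j^\top B\bar x_j/|\bar x_j|\le-cY_j$. Thus

$$
Y_{j+1}^2\le Y_j^2-2Y_j\big(c-K/R-o(1)\big)+K\le Y_j^2
$$

for sufficiently large $R$ and $j$. Since the increments of $Y_j$ are bounded, $Y_j$ is bounded. It follows that $E_j$ and the whole sequence $(y_n,x_n)$ are bounded.

Finally, fix $\epsilon>0$. By (i), we can choose $T$ so that the time-$T$ flow maps a ball containing all the iterates into the ball of radius $\epsilon$. For the windows with this $T$, tracking gives $\limsup_j|(y_{n_j},x_{n_j})|\le\epsilon$. Tracking and Lyapunov stability then bound the limit superior over all $n$ by a quantity that tends to zero with $\epsilon$. This proves (ii). ∎
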